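# A Short Proof of Concentration for the Shuffle Test

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Friends in a social network often act alike, whether or not they influence one another. The *shuffle test* of Anagnostopoulos, Kumar, and Mahdian looks for influence by checking whether a logistic regression coefficient $\alpha$ changes when the times of the users' actions are permuted. Their main theorem says that without influence, $\alpha$ is close to its expectation with high probability. Its published proof calculates the expected inputs of the regression, analyzes two martingales, and defers the step from the inputs to $\alpha$.

We give a short and complete proof, which applies the bounded differences inequality to a clipped copy of $\alpha$ and needs no formula for any expectation. As in the original theorem, activation times are independent and uniform, active users have bounded degree, and a constant fraction of all users are active and have more than $R$ active friends, where $R$ is the fixed cutoff of the regression. We set $\alpha=0$ in the exponentially rare event that the regression has no unique solution. For $n$ users and $0<\varepsilon\le1$, a deviation larger than $\varepsilon$ has probability at most $Ce^{-\kappa\varepsilon^2n}$, uniformly in the number $T\ge3$ of time steps. With two time steps the statement is false.

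**Keywords:** Social influence, Shuffle test, Logistic regression, Concentration

## 1. INTRODUCTION

Online social systems record who is connected to whom and when each user first adopts a product or a tag. These records often show that friends behave similarly. The similarity may come from *influence*, where one adoption triggers another. It may also come from *homophily* or from a shared environment, and only influence lets a behavior spread along the edges of the network.

Several studies have tried to separate these causes. Anagnostopoulos et al. [2] proposed the shuffle test, which compares a measure of social correlation before and after the adoption times are permuted. La Fond and Neville [6] gave randomization tests for networks that change over time. Shalizi and Thomas [10] showed that homophily and contagion are in general confounded in observational data, so any guarantee must rest on a model. Soni et al. [11] examined the calibration and power of a shuffle test in simulations.

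The guarantee given in [2] is Theorem 1 of that paper: when the activation times are independent and uniform, the correlation coefficient $\alpha$ is concentrated around its expectation. The argument there derives formulas for the expected counts that enter the regression, treating active and inactive users separately. It then applies Azuma's inequality to two Doob martingales. The claim that close counts give close coefficients is left to a full version, and we are not aware of a published proof of it. Closeness alone would also not locate the *mean* of $\alpha$, since rare outcomes may produce huge coefficients.

**Our contributions.** We prove the theorem under the assumptions of [2], for every $T\ge3$, with an exponential tail bound. The restriction on $T$ does not appear in [2], but we show that it is necessary. The idea is that, as long as no count is small, changing one activation time moves $\alpha$ by $O(1/n)$. Concentration of $\alpha$ then comes from the bounded differences inequality. One paragraph (Lemma 2) replaces all the calculations of expected counts in [2]. Two more short lemmas supply what is missing there, namely the stability of the regression and the control of rare outcomes.

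The tools are standard. The observation that one activation time has a bounded effect on the counts is from [2], and the inequality we use [7] is a consequence of the same martingale method. Modifying a function off a likely set before applying this inequality is a known device. Combes [3] develops it in general and applies it to strongly concave likelihoods of independent samples. Regularity of a maximum likelihood estimate through the implicit function theorem is classical (see, e.g., [4]). The shift of the intercept in Lemma 3 comes from work on logistic regression with rare events [8, 9]. The first step of Lemma 4 is the overlap condition of Albert and Anderson [1], which we reprove.

**Organization.** Section 2 sets up the model. Section 3 defines the coefficient and the test, proves the theorem, and gives the example with two time steps. Section 4 lists open questions.

## 2. THE MODEL OF SOCIAL CORRELATION

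We work in the *correlation model* of [2]. The network is a directed graph $G$ on $n$ nodes, without loops or multiple edges. The *friends* of a node are its in-neighbors. A set $W$ of $\ell$ nodes becomes active during the steps $1,\dots,T$. Homophily and confounding may tie $W$ to $G$ in any way, so we regard both as fixed.

The only randomness is in the activation times $t_w$, $w\in W$, which are independent and uniform on $\{1,\dots,T\}$. Ties are allowed. For $v\notin W$ we put $t_v=\infty$.

## 3. METHODOLOGY

Section 3.1 recalls how correlation is measured. Section 3.2 describes the test and contains its analysis.

### 3.1 Measuring correlation

Fix an integer cutoff $R\ge0$. A *trial* is a pair $(v,t)$ of a node and a step with $t\le t_v$. It is a *success* if $t=t_v$ and a *failure* otherwise. Its *level* is the number of friends $u$ of $v$ with $t_u<t$, capped at $R+1$. For $0\le a\le R+1$, let $Y_a$ and $N_a$ be the numbers of successes and failures of level $a$. There are exactly $\ell$ successes and at most $nT$ trials.

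With $x_a=\ln(a+1)$, the likelihood of a pair $(\alpha,\beta)$ is

$$
L(\alpha,\beta)=\prod_{a=0}^{R+1}p_a^{Y_a}(1-p_a)^{N_a},
\qquad\text{where}\quad \ln\frac{p_a}{1-p_a}=\alpha x_a+\beta .
$$

The *social correlation coefficient* is the first coordinate $\alpha$ of the maximizer of $L$.

With positive probability there is no unique maximizer, for instance when all activation times equal $T$. Some convention is therefore needed before $\mathrm E[\alpha]$ has a meaning, and we set $\alpha=0$ in this case. The proof shows that the case is exponentially rare, so any other constant would do.

### 3.2 The shuffle test

The test permutes the activation times uniformly at random among the nodes of $W$ and computes the coefficient $\alpha'$ of the new instance. It reports no influence if $\alpha'$ is close to $\alpha$. As observed in [2], in the correlation model $\alpha$ and $\alpha'$ have the same distribution. It therefore suffices to prove that this distribution is concentrated.

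#### 3.2.1 Theoretical analysis

We assume the following, for constants $d$ and $\rho>0$.

1. Every node of $W$ has indegree and outdegree at most $d$.
2. At least $\rho n$ nodes of $W$ have at least $R+1$ friends in $W$.

These are the second and third assumptions of [2], except that we need no degree bound outside $W$. Their first assumption, $\ell=\Theta(n)$, follows from Assumption 2. All constants below, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $R$, $d$, and $\rho$.

**THEOREM 1.** *There are constants $C,\kappa>0$ with the following property. Let $G$ and $W$ satisfy Assumptions 1 and 2, let $T\ge3$, and let the activation times be independent and uniform on $\{1,\dots,T\}$. Then the coefficient $\alpha$ of Section 3.1 satisfies*

$$
\Pr\big(|\alpha-\mathrm E[\alpha]|>\varepsilon\big)\le Ce^{-\kappa\varepsilon^2n}\qquad(0<\varepsilon\le1).
$$

In particular, $\alpha$ is within $\varepsilon_n$ of its expectation with high probability whenever $\varepsilon_n\sqrt n\to\infty$, however $T$ varies with $n$. By a union bound, the shuffle test itself satisfies $\Pr(|\alpha-\alpha'|>2\varepsilon)\le2Ce^{-\kappa\varepsilon^2n}$.

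We use McDiarmid's inequality [7] in the following form. If $f$ is a function of at most $n$ independent random variables, and changing any one of them changes $f$ by at most $B/n$, then

$$
\Pr\big(|f-\mathrm E[f]|\ge\varepsilon\big)\le2e^{-2\varepsilon^2n/B^2}. \tag{1}
$$

Let $X\in[0,1]^{2R+4}$ be the vector of normalized counts

$$
y_a=\frac{Y_a}{n},\qquad z_a=\frac{N_a}{nT}.
$$

We measure distances between such vectors in the maximum norm. Put $c=\rho\,5^{-d-2}/2$ and $Q=[c,1]^{2R+4}$.

**PROOF.** The three lemmas below show that:

- one activation time moves $X$ by $O(1/n)$, and each coordinate of $X$ has mean at least $2c$ (Lemma 2);
- whenever $X\in Q$ we have $\alpha=\Phi_T(X)$, where $\Phi_T$ is bounded and Lipschitz on $Q$, uniformly in $T$ (Lemma 3);
- $\mathrm E[\alpha^2]=O(n^2\ln^2n)$ (Lemma 4).

Raise every coordinate of $X$ that is below $c$ to $c$, and let $\tilde\alpha$ be the value of $\Phi_T$ at the resulting point of $Q$. Clipping does not increase distances, so one activation time moves $\tilde\alpha$ by $O(1/n)$. By (1),

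$$
\Pr\big(|\tilde\alpha-\mathrm E[\tilde\alpha]|>\varepsilon/2\big)\le2e^{-\Omega(\varepsilon^2n)}. \tag{2}
$$

We have $\alpha=\tilde\alpha$ unless some coordinate of $X$ falls more than $c$ below its mean. By (1) again,

$$
\Pr(\alpha\ne\tilde\alpha)\le\Pr(X\notin Q)\le(4R+8)\,e^{-\Omega(n)}. \tag{3}
$$

Since $\tilde\alpha$ is bounded, Lemma 4 and the Cauchy–Schwarz inequality give, for some constant $C_0$,

$$
\big|\mathrm E[\alpha]-\mathrm E[\tilde\alpha]\big|\le\sqrt{\mathrm E[(\alpha-\tilde\alpha)^2]\,\Pr(\alpha\ne\tilde\alpha)}\le C_0/\sqrt n .
$$

For $2C_0/\sqrt n\le\varepsilon\le1$, the theorem follows by adding (2) and (3). For smaller $\varepsilon$ it is trivial once $C\ge e^{4\kappa C_0^2}$. □

**LEMMA 2.** *Under the conditions of Theorem 1, changing one activation time changes $X$ by at most $(d+1)/n$, and every coordinate of $X$ has mean at least $2c$.*

**PROOF.** The time $t_w$ affects only the trials of $w$ and of its at most $d$ out-neighbors. Each node contributes between $0$ and $1/n$ to each coordinate of $X$. This proves the first claim.

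Cut $\{1,\dots,T\}$ into an early, a middle, and a late interval, each with at least $\lfloor T/3\rfloor\ge T/5$ steps. Fix a level $a$ and a node $v$ as in Assumption 2, and mark $a$ of its friends in $W$. With probability at least $5^{-d}$, the marked friends activate early and its other friends in $W$ activate late. Then every trial of $v$ in the middle interval has level $a$. If $t_v$ is in the middle interval, $v$ adds $1$ to $Y_a$. If $t_v$ is late, $v$ adds at least $T/5$ to $N_a$. Each of these cases has probability at least $1/5$, independently of the friends. Summing over $v$ shows that $\mathrm E[y_a]$ and $\mathrm E[z_a]$ are at least $\rho\,5^{-d-2}=2c$. □

**LEMMA 3.** *There is a constant $K$ such that, for every $T$, some $K$-Lipschitz function $\Phi_T:Q\to[-K,K]$ has the following property. If $X\in Q$, then $L$ has a unique maximizer and $\alpha=\Phi_T(X)$.*

**PROOF.** Put $\sigma=T^{-1/2}$, $\gamma=\beta+\ln T$, and $u_a=\alpha x_a+\gamma$, so that $p_a/(1-p_a)=\sigma^2e^{u_a}$. The gradient of $\frac1n\ln L$ with respect to $(\alpha,\gamma)$ is

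$$
\sum_a g_a(u_a)\,(x_a,1),\qquad\text{where}\quad g_a(u)=\frac{y_a-z_ae^u}{1+\sigma^2e^u}. \tag{4}
$$

Now let the $y_a,z_a$ be arbitrary positive numbers and let $\sigma$ be any real number, *zero included*. The function $g_a$ vanishes at $\ln(y_a/z_a)$, and

$$
g_a'(u)=-\frac{(z_a+\sigma^2y_a)\,e^u}{(1+\sigma^2e^u)^2}<0 .
$$

So an antiderivative $f_a$ of $g_a$ is strictly concave and tends to $-\infty$ in both directions. Since $x_0\ne x_1$, the function $\sum_af_a(\alpha x_a+\gamma)$ has a negative definite Hessian and tends to $-\infty$ at infinity. Its gradient (4) therefore has exactly one zero, which is the maximizer.

The expression (4) is smooth in all its arguments, and its Jacobian in $(\alpha,\gamma)$ is this invertible Hessian. By the implicit function theorem, the unique zero is a continuously differentiable function of $(y,z,\sigma)$. Its first coordinate is thus bounded and Lipschitz on the compact convex set $Q\times[0,1]$. Fixing $\sigma=T^{-1/2}$ gives $\Phi_T$. □

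The last lemma serves only to keep the rare event $X\notin Q$ from shifting the mean, so a crude bound is enough.

**LEMMA 4.** *Under the conditions of Theorem 1, $\mathrm E[\alpha^2]=O(n^2\ln^2n)$.*

**PROOF.** Let $m$ be the smallest nonzero value of $Y_a+N_a$, so $1\le m\le nT$. Let $\delta=\ln\frac{R+2}{R+1}$ be the smallest gap between the $x_a$. We first show that

$$
\delta|\alpha|\le n\ln(4nT/m). \tag{5}
$$

We may assume $\alpha\ne0$, so that $(\alpha,\beta)$ is the unique maximizer. Write $\eta_j=\alpha x_j+\beta$, and choose $a$ to minimize $\eta_a$ among the levels with a success. Some level $b$ with a failure has $\eta_b>\eta_a$. Otherwise, passing to $(2\alpha,2\beta-\eta_a)$ would decrease no factor of $L$, contradicting uniqueness. Hence $\eta_b-\eta_a\ge\delta|\alpha|$.

The equation $\partial\ln L/\partial\beta=0$ reads $\sum_j(Y_j+N_j)p_j=\ell$. So $p_j\le n/m$ at every level that has a trial. Keeping in $L$ only the $\ell$ successes and one failure of level $b$, we get

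$$
L(\alpha,\beta)\le p_a(1-p_b)\Big(\frac nm\Big)^{\ell-1}
=e^{\eta_a-\eta_b}(1-p_a)\,p_b\Big(\frac nm\Big)^{\ell-1}
\le e^{-\delta|\alpha|}\Big(\frac nm\Big)^{\ell}.
$$

On the other hand, the constant fit $p_j=1/T$ has likelihood at least $T^{-\ell}(1-1/T)^{nT}\ge T^{-\ell}4^{-n}$. Comparing the two bounds and using $\ell\le n$ gives (5).

The trials of one node at one level fill an interval $(s,s']$ whose endpoints are among $0$, $T$, and the activation times. So $m$ is at least the smallest positive difference between two of these numbers. For $k\ge1$, a given pair has a positive difference below $T/k$ with probability at most $2/k$. Hence $\Pr(T/m>k)\le(n+2)^2/k$, that is,

$$
\Pr\big(\ln(T/m)>2\ln(n+2)+r\big)\le e^{-r}\qquad(r\ge0).
$$

Together with (5), this gives $\mathrm E[\alpha^2]=O(n^2\ln^2n)$. □

#### 3.2.2 Three time steps are needed

When $T=1$, every trial has level $0$ and the regression never determines $\alpha$. For $T=2$, consider the following example with $R=0$. Let $W$ be a directed cycle on $n-1$ nodes, and let the remaining node have a single friend $w\in W$. Both assumptions hold.

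A node of $W$ can reach level $1$ only at step $2$, when it must succeed. So $N_1=0$ if $t_w=2$, and $N_1=1$ if $t_w=1$. In the first case $L$ has no unique maximizer. In the second case, (1) shows that $Y_0$, $Y_1$, and $N_0$ are all $\Theta(n)$ with high probability. The two parameters then fit the two levels exactly, and

$$
\alpha=\log_2\frac{Y_1N_0}{Y_0N_1}=\log_2n+O(1).
$$

Thus the regression fails with probability $1/2$, and it returns a value near $\log_2n$ with probability $1/2-o(1)$. The conclusion of Theorem 1 does not hold.

## 4. CONCLUSIONS

Under the assumptions of [2] and with at least three time steps, the social correlation coefficient is concentrated because no single user can move it much, outside an exponentially unlikely event. The exact distribution of the counts plays no role.

Several questions remain. Our constant $K$ comes from compactness, and $c$ is exponentially small in $d$. What bounds hold for networks with heavy-tailed degrees? Also, Theorem 1 concerns only systems without influence. For which networks and influence models does the shuffle move $\alpha$ by much more than $n^{-1/2}$? Khim and Loh [5] bound the risk of permutation tests in a related infection model, and similar results for the shuffle test would be valuable.
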